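\documentclass{article}

\usepackage[margin=1.1in]{geometry}
\usepackage[numbers,sort&compress]{natbib}
\usepackage{amsmath,amssymb,amsthm,thmtools,thm-restate,booktabs}
\usepackage[hidelinks]{hyperref}

\declaretheorem{theorem}
\declaretheorem{lemma}

\newcommand{\loss}{\mathcal{L}^{\mathrm{cos}}}
\newcommand{\Wpred}{W_{\mathrm{P}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Eaug}{\mathbb{E}_{\mathrm{aug}}}
\newcommand{\der}{\mathrm{d}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\diag}{diag}

\title{A short proof of implicit variance regularization\\ under the cosine loss}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Non-contrastive self-supervised learning (SSL) avoids collapse although its loss contains no variance term.
Halvagal, Laborieux and Zenke explained this for linear networks with a closed-form predictor: under the cosine loss, the eigenmodes obey coupled equations that bring the eigenvalues together.
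Their argument uses the neural tangent kernel and approximate calculations in two limiting regimes.
We give a shorter proof, based on the observation that the eigenmodes exchange variance in pairs, from the larger eigenvalue to the smaller.
The proof treats all initial spectra at once and supplies an error bound for the approximate dynamics.
We also show that the exchange holds for the exact gradient flow on the weights, in every dimension and for Gaussian augmentations of every strength.
In that setting the eigenvalues of the correlation matrix converge exponentially to their initial mean.
\end{abstract}

\section{Introduction}

Non-contrastive SSL trains an encoder to produce matching outputs for two views of one input.
A constant encoder would solve this task, yet BYOL \citep{grill} and SimSiam \citep{chen} learn useful representations by placing a predictor on one branch and a stop-gradient on the other.
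\citet{tian} analyzed this design for linear networks with the Euclidean loss and introduced DirectPred, a predictor computed from the correlation matrix of the outputs.
Later studies derived the gradient of DirectPred for normalized outputs \citep{tao} and related the asymmetry between the branches to a growing effective rank \citep{zhuo}.
\citet{bao} treated the cosine loss with a trained predictor in a high-dimensional limit, and stressed that the dynamics of weights and of representations can differ.

The work closest to ours is that of \citet{halvagal}.
Their main result, Theorem~2, makes three claims about a linear network with Gaussian inputs, DirectPred and the cosine loss.
The eigenmodes follow an explicit coupled system, the eigenvalues become comparable, and the mean update of mode $m$ is then approximately proportional to $\lambda_m\sum_{k\neq m}\lambda_k(\lambda_k-\lambda_m)$.
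Their proof, the only one we know, first computes the neural tangent kernel (NTK) in a rotated basis.
It then evaluates the drift approximately when one eigenvalue dominates and when all are similar, leaving intermediate spectra untreated.

Here we replace the kernel calculation by the chain rule, and the study of separate regimes by one identity.
Multiplying the update of a mode by the mode itself turns the dynamics into a symmetric exchange of variance, to which an elementary monotonicity argument applies.
Our contributions are:
\begin{itemize}
\item We give a short, self-contained proof of all three claims in the idealized setting of \citep{halvagal}, with precise meanings for ``comparable'' and ``approximately'' (Theorem~\ref{thm:main}).
\item We identify the common limit of the eigenvalues, and we replace the assumption that all modes contribute equally to a sample by an explicit remainder.
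\item In a separate result, not needed for the first, we remove the idealization and the restriction to small augmentations (Theorem~\ref{thm:exact}).
\end{itemize}

\section{Eigenspace analysis of the variance exchange}

We first fix the model and then state the exchange identity, from which we obtain the theorem of \citep{halvagal}.
Finally, we turn to the exact gradient flow.
The proofs are given in the appendices.

\subsection{Background and setup}

\paragraph{Network and data.}
The encoder is $z=Wx$ with $W\in\mathbb{R}^{M\times N}$, and $W(0)$ has rank $M\geq2$.\footnote{This loses no generality. The updates lie in the range of $W$, so for a smaller rank the results apply to the nonzero eigenvalues. For rank one the gradient vanishes.}
A sample $x$ has two views $x^{(a)}=(x+\sigma\xi^{(a)})/\sqrt{1+\sigma^2}$, $a=1,2$, where $x,\xi^{(1)},\xi^{(2)}$ are independent $\mathcal{N}(0,I/N)$ vectors and $\sigma\geq0$.
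The normalization does not affect the cosine loss.
Since the views are jointly Gaussian, we may write
\begin{equation}\label{eq:views}
x^{(2)}=\rho\,x^{(1)}+\sqrt{1-\rho^2}\,x',\qquad \rho=1/(1+\sigma^2),
\end{equation}
with $x'$ an independent copy of $x^{(1)}$.
We use $\E$ for the expectation over samples and augmentations, and $\Eaug$ for the expectation over the augmentations of a given sample.

\paragraph{DirectPred.}
Let $z^{(a)}=Wx^{(a)}$ and $C=\E[z^{(1)}z^{(1)\top}]=UD_CU^\top$, with $U$ orthogonal and $D_C=\diag(s_m)$.
For a fixed $\alpha>0$, the predictor is $\Wpred=UDU^\top$ with $D=\diag(\lambda_m)$ and $\lambda_m=s_m^\alpha$ \citep{tian}.
We write $\hat z=U^\top z$ and abbreviate $u=\hat z^{(1)}$, $v=\hat z^{(2)}$.
As $U$ preserves inner products, the loss of one pair is
\begin{equation*}
\loss=-\frac{(\Wpred z^{(1)})^\top z^{(2)}}{\norm{\Wpred z^{(1)}}\,\norm{z^{(2)}}}
=-\frac{(Du)^\top v}{\norm{Du}\,\norm{v}} .
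\end{equation*}
No gradient passes through the target $z^{(2)}$ or through the computation of $\Wpred$.
We call $\delta=\lambda_{\max}/\lambda_{\min}-1$ the \emph{spread} of the spectrum and put $\bar s=\frac1M\sum_m s_m(0)$.

\paragraph{The idealized model.}
Training on independent pairs, indexed by $i$, means $\dot W=-\eta\sum_i\nabla_W\loss_i$ with $\eta>0$.
The inner products of the independent inputs $x_i^{(1)},x_i'$ differ from those of an orthonormal family by at most $\sqrt{2/N}$ in root mean square.
Following \citep{halvagal}, we treat independent inputs as exactly orthonormal and take averages over the data as expectations over their Gaussian distribution.
These two conventions define the \emph{idealized model}, which describes many samples in a still larger input dimension.

\subsection{The cosine loss moves variance from large to small eigenvalues.}

The gradient formula in the following lemma is the one computed in \citep{halvagal}.
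Our proof rests on its consequence, Eq.~\eqref{eq:exchange}.

\begin{restatable}{lemma}{lemexchange}\label{lem:exchange}
\textnormal{(Variance exchange)}
For $u,v\neq0$, the vector $g=g(u,v)=-\nabla_u\loss$ has components
\begin{equation}\label{eq:g}
g_m=\frac{\lambda_m}{\norm{Du}^3\norm{v}}\sum_{k\neq m}\lambda_k\left(\lambda_ku_k^2v_m-\lambda_mu_mu_kv_k\right)
\end{equation}
and satisfies $u^\top g=0$ and $|u_mg_m|\leq1$. If $v=u$, then
\begin{equation}\label{eq:exchange}
u_mg_m=\sum_k a_{mk}(\lambda_k-\lambda_m),\qquad
a_{mk}=a_{km}=\frac{\lambda_m\lambda_ku_m^2u_k^2}{\norm{Du}^3\norm{u}}\geq0 .
\end{equation}
\end{restatable}

When $u$ moves along $g$, the quantity $2u_mg_m$ is the rate of change of $u_m^2$.
Eq.~\eqref{eq:exchange} therefore says that mode $m$ gains from mode $k$ exactly what $k$ loses to $m$, and that the mode with the smaller eigenvalue is the one that gains.
A lasting gap in the spectrum would drain all variance from the modes above it, which is impossible because they carry the largest variances.
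This is the idea behind part~(b) below.

\begin{restatable}{theorem}{thmmain}\label{thm:main}
\textnormal{(Dynamics under $\loss$; precise form of \citep[Theorem~2]{halvagal})}
In the idealized model, the following hold.
\begin{enumerate}
\item[(a)] Every training pair obeys the $M$ coupled equations
\begin{equation}\label{eq:dyn}
\frac{\der u_m}{\der t}=\eta\,\frac{\lambda_m}{\norm{Du}^3\norm{v}}\sum_{k\neq m}\lambda_k\left(\lambda_ku_k^2v_m-\lambda_mu_mu_kv_k\right).
\end{equation}
\item[(b)] Along every solution, $C$ keeps its eigenbasis and its trace.
If $\sigma=0$, all $\lambda_m$ converge to $\bar s^{\,\alpha}$.
For every initial spectrum and every $\delta_0>0$, the spread falls below $\delta_0$ in finite time whenever $\sigma$ is sufficiently small.
\item[(c)] For given weights and a given sample with $Wx\neq0$, the expectation over augmentations of the right-hand side of Eq.~\eqref{eq:dyn} equals
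\begin{equation}\label{eq:approx}
\eta\lambda_m\,\Eaug\!\left[\frac{u_m^2}{\norm{Du}^3}\right]\Eaug\!\left[\frac{u_m}{\norm{u}}\right]\sum_{k\neq m}\lambda_k(\lambda_k-\lambda_m)+R_m .
\end{equation}
With $\theta$ the angle between $u$ and $v$, and $\beta=M\max_{k,l}|u_k^2-u_l^2|/\norm{u}^2$, the remainder satisfies
\begin{equation}\label{eq:remainder}
\norm{R}\leq\eta(1+\delta)^2\,\Eaug\!\left[\frac{\delta\beta+\sin\theta}{\norm{u}}\right].
\end{equation}
\end{enumerate}
\end{restatable}

We prove the lemma and the theorem in Appendix~\ref{app:proofs}.
Eq.~\eqref{eq:dyn} and the main term of Eq.~\eqref{eq:approx} are Eqs.~(10) and~(11) of \citep{halvagal}.
The original proof also assumes small augmentations, so that corresponding coordinates of the two views have the same sign.
To reach its Eq.~(11), it further takes the relative contributions $|\hat z_k|/\norm{\hat z}$ of all modes to be equal.
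Under these assumptions $\beta=\theta=0$, and we recover its formula with $R=0$.

Eq.~\eqref{eq:remainder} holds without either assumption.
Some remainder is unavoidable: for $M=2$ and $\sigma=0$, the true update of the first mode is the main term multiplied by $u_2^2/u_1^2$, however small $\delta$ is.
Thus comparable eigenvalues alone do not guarantee a small \emph{relative} error for each sample.
Table~\ref{tab:compare} compares the two proofs.

\begin{table}[tbh]
\caption{Ingredients of the original proof and of the proof of Theorem~\ref{thm:main}.}
\label{tab:compare}
\centering\small
\medskip
\begin{tabular}{lll}
\toprule
Claim & Original proof \citep{halvagal} & This proof\\
\midrule
Coupled equations & Two lemmas on the rotated NTK & Chain rule\\
Comparable eigenvalues & Approximate drift in two regimes & Exchange identity, for all spectra\\
Mean update & Equal contributions assumed & Exact split into three terms\\
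\bottomrule
\end{tabular}
\end{table}

\subsection{The exchange persists in finite dimension and under strong augmentations.}

In a linear network, the velocity of a representation is linear in the input.
Eq.~\eqref{eq:dyn} is not, so at finite $N$ it cannot hold for all inputs at once.
One may therefore ask whether the conclusions are an artifact of the idealized model.
To answer this, we consider the gradient flow $\dot W=-\eta N\,\E[\nabla_W\loss]$, in which the factor $N$ only sets the unit of time.

\begin{restatable}{theorem}{thmexact}\label{thm:exact}
\textnormal{(Exact population dynamics under $\loss$)}
For all $N\geq M\geq2$ and $\sigma\geq0$, this flow has a unique solution for all $t\geq0$.
The eigenbasis is constant, and the representation of every input obeys
\begin{equation}\label{eq:exactdyn}
\frac{\der\hat z_m}{\der t}=\eta\lambda_m\hat z_m\sum_{k\neq m}\frac{w_{mk}}{s_m}\,\lambda_k(\lambda_k-\lambda_m),
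\end{equation}
where $w_{mk}=w_{km}>0$ depends only on $s$, $\sigma$ and $\alpha$.
All $s_m$ converge exponentially to $\bar s$, and all coefficients $w_{mk}/s_m$ converge to one positive constant.
\end{restatable}

The proof, in Appendix~\ref{app:exact}, averages over the augmentations with one Gaussian integral.
Because Eq.~\eqref{eq:exactdyn} is linear in $\hat z_m$, it also governs the mean over augmentations.
Thus the law $\der\hat z_m/\der t\propto\lambda_m\sum_{k\neq m}\lambda_k(\lambda_k-\lambda_m)$ predicted in \citep{halvagal} emerges with a relative error that tends to zero in every term, and with no assumption on the individual sample.

\section{Discussion}

We derived implicit variance regularization under the cosine loss from a conservative exchange between pairs of eigenmodes.
\citet{halvagal} observed that the common limit of the eigenvalues varies with the initialization.
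Conservation of the trace shows that this limit is $\bar s^{\,\alpha}$.

Several ingredients come from earlier work.
The model, the gradient formula and the factorization of expectations in part~(c) are from \citep{halvagal}, where conservation of the trace is also shown for the loss without a predictor.
That a cosine gradient is orthogonal to its argument is well known; see, e.g., \citep{draganov}.
Eq.~\eqref{eq:exchange} has the form of a symmetric consensus system, and we borrow the idea of tracking sums of the smallest components from that literature \citep{blondel,hendrickx}.
Sign symmetry and one-dimensional integral representations are standard tools for normalized Gaussian vectors, for instance in the study of spatial sign covariance matrices \citep{durre}.

Our results are limited to linear encoders, isotropic Gaussian data and continuous time.
Theorem~\ref{thm:main} takes the idealized model as given, and we have not proved that training on finite datasets converges to it.
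Theorem~\ref{thm:exact} does not depend on that model.
Weight decay, moving-average targets and nonlinear encoders are outside our analysis.

\newpage
\appendix

\section{Proofs}
\label{app:proofs}

\lemexchange*
\begin{proof}
With $p=Du/\norm{Du}$, differentiation gives
\begin{equation*}
g=\frac{D}{\norm{Du}}\,h,\qquad h=(I-pp^\top)\frac{v}{\norm{v}} .
\end{equation*}
In components this is Eq.~\eqref{eq:g}, the term $k=m$ being zero.
Moreover, $u_mg_m=p_mh_m$, where $\norm{p}=1$, $\norm{h}\leq1$ and $p^\top h=0$.
Setting $v=u$ in Eq.~\eqref{eq:g} gives Eq.~\eqref{eq:exchange}.
\end{proof}

\thmmain*
\begin{proof}
\textbf{(a) Coupled equations.}
By the chain rule, $\nabla_W\loss_j=-Ug(u^j,v^j)\,x_j^{(1)\top}$, where $u^j,v^j$ belong to the $j$-th pair.
Hence, for any input $y$,
\begin{equation*}
U^\top\dot Wy=\eta\sum_j\big(x_j^{(1)\top}y\big)\,g(u^j,v^j).
\end{equation*}
By orthonormality, the choice $y=x_i^{(1)}$ gives Eq.~\eqref{eq:dyn}, and $y=x_i'$ shows that $Wx_i'$ is constant.
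With Eq.~\eqref{eq:views} and $u'=U^\top Wx'$, the system thus reads
\begin{equation}\label{eq:closed}
\dot u=\eta\,g\big(u,\ \rho u+\sqrt{1-\rho^2}\,u'\big),\qquad s_m=\E[u_m^2],
\end{equation}
where $u(0)$ and $u'$ are independent $\mathcal{N}(0,D_C(0))$ vectors.

\medskip\noindent
\textbf{(b) Conserved quantities.}
Since $u^\top g=0$, each $u$ stays on a sphere and $\sum_ms_m$ is constant.
Almost surely the second argument of $g$ has no zero on that sphere, so the path $s(t)$ and the data $(u(0),u')$ determine $u(t)$ uniquely.
Changing the sign of the $k$-th coordinates of $u(0)$ and $u'$ preserves their law and, by Eq.~\eqref{eq:g}, changes only the sign of $u_k(t)$.
Thus $\E[u_mu_k]=0$ for $m\neq k$, and $U$ remains an eigenbasis.
The bound $|u_mg_m|\leq1$ allows differentiation under the expectation, so $\dot s_m=2\eta\,\E[u_mg_m]$ and $|\dot s_m|\leq2\eta$.

\medskip\noindent
\textbf{Convergence for $\sigma=0$.}
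Here $v=u$.
When we sum Eq.~\eqref{eq:exchange} over a set $S$ of modes, the terms within $S$ cancel:
\begin{equation}\label{eq:cut}
\frac{\der}{\der t}\sum_{m\in S}u_m^2=2\eta\sum_{m\in S,\;k\notin S}a_{mk}(\lambda_k-\lambda_m).
\end{equation}
This is nonnegative whenever $S$ indexes the $j$ smallest eigenvalues.
The function $F_j=\min_{|S|=j}\sum_{m\in S}s_m$ is Lipschitz, and at almost every time its derivative is that of a minimizing sum.
Hence $F_j$ is nondecreasing, and it is bounded by the trace.
It follows that the sorted eigenvalues $F_j-F_{j-1}$, with $F_0=0$, converge and never fall below $F_1(0)>0$.

Suppose that the $j$-th and $(j+1)$-th limits differ.
From some time $T$ on, this gap is bounded below, and by continuity the set $S$ of the $j$ smallest modes no longer changes.
For the fraction $f=\sum_{m\in S}u_m^2/\norm{u}^2$, Eq.~\eqref{eq:cut} and the formula for $a_{mk}$ give
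\begin{equation*}
\norm{u}^2\dot f\geq c\,f(1-f)\qquad(t\geq T)
\end{equation*}
with a constant $c>0$.
Also $f(T)>0$ almost surely, because on each sphere $g_m(u,u)$ is a bounded multiple of $u_m$, so that nonzero coordinates stay nonzero.
Therefore $f\to1$ almost surely.
By dominated convergence, $\sum_{k\notin S}s_k=\E[\norm{u}^2(1-f)]\to0$, which contradicts $s_k\geq F_1(0)$.
All limits thus coincide, and they equal $\bar s$ because the trace is constant.

\medskip\noindent
\textbf{Small $\sigma$.}
This case follows by continuity.
Suppose that solutions with $\sigma_n\to0$ never reach $\delta<\delta_0$.
We run them from the same $(u(0),u')$, and freeze a path $s^n$ if one of its entries reaches zero.
As $|\dot s^n_m|\leq2\eta$, a subsequence of the $s^n$ converges locally uniformly to a path $s$.
On any interval $[0,T]$ where $s$ is positive, the vector fields in Eq.~\eqref{eq:closed} converge uniformly on each sphere to the Lipschitz field $\eta g(u,u)$ determined by $s$.
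By Gr\"onwall's inequality the $u^n$ converge to its trajectories $u$, and dominated convergence gives $s_m=\E[u_m^2]$.
The limit is thus a solution with $\sigma=0$.\footnote{The same passage to the limit shows that Eq.~\eqref{eq:closed} has solutions: let the predictor lag by a time $\epsilon$, solve interval by interval, and send $\epsilon\to0$.}
By the previous step it stays positive for all time and has $\delta<\delta_0$ at some time.
Then so does $s^n$ at that time for large $n$ in the subsequence, a contradiction.

\medskip\noindent
\textbf{(c) Mean update.}
We split the bracket in Eq.~\eqref{eq:g} as
\begin{equation*}
(\lambda_k-\lambda_m)u_m^2v_m\;+\;(\lambda_k-\lambda_m)(u_k^2-u_m^2)v_m\;+\;\lambda_mu_k(u_kv_m-u_mv_k),
\end{equation*}
and accordingly $g=g^0+g^1+g^2$.
Given the sample, $u$ and $v$ are independent and identically distributed, so $\eta\,\Eaug[g^0_m]$ is the main term of Eq.~\eqref{eq:approx}.
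Next, $|\lambda_k-\lambda_m|\leq\delta\lambda_{\min}$, $\sum_k|u_k^2-u_m^2|\leq\beta\norm{u}^2$ and $\norm{Du}\geq\lambda_{\min}\norm{u}$ give
\begin{equation*}
|g^1_m|\leq(1+\delta)^2\frac{\delta\beta}{\norm{u}}\,\frac{|v_m|}{\norm{v}},
\qquad\text{so}\qquad
\norm{g^1}\leq(1+\delta)^2\frac{\delta\beta}{\norm{u}} .
\end{equation*}
Finally, the matrix $vu^\top-uv^\top$ has operator norm $\norm{u}\norm{v}\sin\theta$, and
\begin{equation*}
g^2=\frac{D^2(vu^\top-uv^\top)Du}{\norm{Du}^3\norm{v}},
\qquad\text{so}\qquad
\norm{g^2}\leq(1+\delta)^2\frac{\sin\theta}{\norm{u}} .
\end{equation*}
Since $R=\eta\,\Eaug[g^1+g^2]$, Eq.~\eqref{eq:remainder} follows.
\end{proof}

Step~(a) applies to any loss.
For the Euclidean loss $\frac12\norm{Du-v}^2$ it gives $\dot u_m=\eta\lambda_m(v_m-\lambda_mu_m)$, with mean $\eta\lambda_m(1-\lambda_m)\Eaug[u_m]$, which is Theorem~1 of \citep{halvagal}.

\section{Derivation of the exact population dynamics}
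\label{app:exact}

\thmexact*
\begin{proof}
Write $z^{(a)}=C^{1/2}\zeta^{(a)}$, where $C=WW^\top/N$ and the $\zeta^{(a)}$ are standard Gaussian with cross-covariance $\rho I$.
Since $M\geq2$, we have $\E[1/\norm{\zeta^{(a)}}]<\infty$.
In particular $g$ is integrable, as $\norm{g}\leq(1+\delta)/\norm{u}$.

\medskip\noindent
\textbf{Reduction to the eigenvalues.}
The flow is $\dot W=\eta N\,U\,\E[g\,x^{(1)\top}]$.
The component of $x^{(1)}$ in $\ker W$ is centered and uncorrelated with $(z^{(1)},z^{(2)})$.
It is therefore independent of $g$ and contributes nothing.
The remaining component is $W^\top C^{-1}z^{(1)}/N$, so
\begin{equation*}
\dot W=\eta\,U\,\E[gu^\top]\,U^\top C^{-1}W .
\end{equation*}
The matrix $Ugu^\top U^\top=-(\nabla_{z^{(1)}}\loss)\,z^{(1)\top}$ is a smooth function of $C$ and the unit vectors $\zeta^{(a)}/\norm{\zeta^{(a)}}$.
The flow is therefore smooth on matrices of rank $M$, and its solutions are unique.
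Changing the sign of $(u_k,v_k)$ shows that $\E[gu^\top]$ is diagonal.
Hence the solution is
\begin{equation}\label{eq:ansatz}
W(t)=U\diag\Big(\sqrt{s_m(t)/s_m(0)}\Big)U^\top W(0),
\qquad\text{where}\quad \dot s_m=2\eta\,\E[u_mg_m].
\end{equation}

\medskip\noindent
\textbf{Averaging over the target.}
We use $1/\norm{v}=\sqrt{2/\pi}\int_0^\infty\phi_\tau\,\der\tau$ with $\phi_\tau=e^{-\tau^2\norm{v}^2/2}$, and put $b=(1-\rho^2)\tau^2$.
Given $u$, the $v_k$ are independent $\mathcal{N}(\rho u_k,(1-\rho^2)s_k)$ variables.
Gaussian integration by parts gives $\E[(v_k-\rho u_k)\phi_\tau\mid u]=-bs_k\,\E[v_k\phi_\tau\mid u]$, that is,
\begin{equation*}
\E[v_k\phi_\tau\mid u]=\frac{\rho u_k}{1+bs_k}\,\E[\phi_\tau\mid u].
\end{equation*}
Multiply Eq.~\eqref{eq:g} by $u_m$.
Each term is then bounded, so Fubini's theorem applies, and under the integral $u_m$ times the bracket becomes
\begin{equation*}
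\rho u_m^2u_k^2\left(\frac{\lambda_k}{1+bs_m}-\frac{\lambda_m}{1+bs_k}\right)
=\rho u_m^2u_k^2\,\frac{1+bq_{mk}}{(1+bs_m)(1+bs_k)}\,(\lambda_k-\lambda_m).
\end{equation*}
Here $q_{mk}=(\lambda_ks_k-\lambda_ms_m)/(\lambda_k-\lambda_m)>0$ is a divided difference of $\lambda\mapsto\lambda^{1+1/\alpha}$, extended continuously to $\lambda_k=\lambda_m$.
We obtain
\begin{gather}
\dot s_m=2\eta\sum_{k\neq m}w_{mk}\,\lambda_m\lambda_k(\lambda_k-\lambda_m),\label{eq:consensus}\\
w_{mk}=\rho\sqrt{\frac2\pi}\int_0^\infty\frac{1+bq_{mk}}{(1+bs_m)(1+bs_k)}\,
\E\!\left[\frac{u_m^2u_k^2\,\phi_\tau}{\norm{Du}^3}\right]\der\tau .\nonumber
\end{gather}
With Eq.~\eqref{eq:ansatz}, this proves Eq.~\eqref{eq:exactdyn}.
The $w_{mk}$ are positive and symmetric.
Locally uniformly in $s$, the integrand in $(\tau,\zeta^{(1)},\zeta^{(2)})$ is at most a constant times $\norm{\zeta^{(1)}}e^{-c\tau^2\norm{\zeta^{(2)}}^2}$ for some $c>0$.
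This bound is integrable, because $\zeta^{(1)}-\rho\zeta^{(2)}$ is independent of $\zeta^{(2)}$ and hence $\E[\norm{\zeta^{(1)}}/\norm{\zeta^{(2)}}]<\infty$.
Thus the $w_{mk}$ are finite and continuous in $s$.

\medskip\noindent
\textbf{Convergence.}
By Eq.~\eqref{eq:consensus}, the trace is constant and $\min_ms_m$ is nondecreasing.
So $s$ stays in a compact subset of $(0,\infty)^M$ and exists for all time.
On that set, $w_{mk}\lambda_m\lambda_k(\lambda_k-\lambda_m)(s_k-s_m)\geq\kappa(s_k-s_m)^2$ for some $\kappa>0$.
For $V=\sum_m(s_m-\bar s)^2$, the symmetry of $w$ gives
\begin{equation*}
\dot V=-4\eta\sum_{m<k}w_{mk}\lambda_m\lambda_k(\lambda_k-\lambda_m)(s_k-s_m)
\leq-4\eta\kappa\sum_{m<k}(s_k-s_m)^2=-4\eta\kappa MV .
\end{equation*}
Hence $s\to(\bar s,\dots,\bar s)$ exponentially.
At this limit the law of $(u,v)$ is invariant under permutations of the modes, so all $w_{mk}$ with $m\neq k$ coincide.
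By continuity, the coefficients $w_{mk}/s_m$ have one common positive limit.
\end{proof}

\end{document}
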